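# A short proof of the oracle inequality for locally adaptive estimation in time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper gives a short self-contained proof of the oracle inequalities of Elagin (2008) for local change point detection, local model selection and stagewise aggregation. One geometric property of the estimates covers all three methods, and one application of Jensen's inequality gives all risk bounds. No closed form of the estimates is needed, and the constants improve. An example shows that for change point detection the modelling bias must also be controlled on the testing interval.

**AMS 2000 subject classifications:** Primary 62M10; secondary 62F10, 62G05.
**Keywords and phrases:** Adaptive estimation, Exponential family, Change of measure, Propagation, Stability, Oracle.

## Introduction

Since Lepski (1990), many adaptive procedures have been built by comparing estimates computed from growing samples. For locally homogeneous data they include local change point detection (LCP) (Mercurio and Spokoiny, 2004; Spokoiny, 2009), local model selection (LMS) (Katkovnik and Spokoiny, 2008) and stagewise aggregation (SA) (Belomestny and Spokoiny, 2007). Elagin (2008) studied the three methods for time series with conditional distributions in an exponential family. The main result of that paper, stated in its Theorems 9–11, is an oracle inequality: the adaptive estimate is nearly as accurate as the estimate from the longest almost homogeneous interval.

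The proof there quotes three results of Polzehl and Spokoiny (2006): a formula for the fitted likelihood, an exponential deviation bound and a quasi-triangle inequality for the Kullback–Leibler divergence. It adds an information bound derived from Young's inequality and a separate stability theorem for each method. The closest other proofs are those of Belomestny and Spokoiny (2007) for SA and Spokoiny (2009) for LCP in the volatility model. The division into *propagation* and *stability* also appears in Spokoiny and Vial (2009) and Spokoiny et al. (2013).

We keep this division and shorten both parts. Each step of each method stays on a radius of a likelihood confidence set, so stability becomes a single statement about distances on the real line. Each loss is then bounded pathwise, and a single inequality takes care of the expectations. The deviation bound is proved without the usual inversion of the rate function (see e.g. Walther, 2022, Theorem 2(a)). The fitted likelihood formula, the quasi-triangle inequality, convexity of the divergence and Young's inequality are not used.

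The remaining tools are classical. The half-line argument in Theorem 1 adapts the proof of Cramér's upper bound (Dembo and Zeitouni, 1998, Section 2.2). The Jensen step in Theorem 2 is the easy half of the variational formula of Donsker and Varadhan (1975). Quadratic bounds like (4) and (5) also underlie the quasi-triangle inequality. The geometric series in Theorem 3 and the pathwise decompositions in Theorem 4 come from the earlier proofs.

One hypothesis requires a correction. If LCP uses observations outside an interval in order to accept it, the bias condition must cover those observations. Spokoiny (2009, Section 4) notes this dependence, and we show that the risk bounds are false if it is ignored.

Section 1 introduces the model and bounds the parametric risk. Section 2 recalls the methods and verifies their common property. Section 3 states the condition on the critical values. Section 4 proves the oracle inequality, and the Appendix contains the counterexample.

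## 1. Model and set-up

Let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, let $Y_t$ have density $p(\cdot,\theta_t)$, where $(\theta_t)$ is predictable and

$$p(y,\theta)=p(y)\,e^{y\theta-d(\theta)},\qquad \theta\in\Theta .$$

Here $\Theta$ is an interval, $\mathbf E_\theta Y=d'(\theta)$ and $d''>0$. The symbols $\mathbf P_\theta,\mathbf E_\theta$ refer to i.i.d. observations with parameter $\theta$, and $\mathbf E$ refers to the true measure. The Kullback–Leibler divergence is

$$\mathcal K(\theta,\theta')=\mathbf E_\theta\log\frac{p(Y,\theta)}{p(Y,\theta')}=d(\theta')-d(\theta)-d'(\theta)(\theta'-\theta). \tag{1}$$

We use the canonical parameter throughout. Likelihoods and divergences, and hence all our losses, take the same values in the mean parametrisation.

### 1.1. Local likelihood estimation

For a time interval $I$ with $N_I$ points put

$$L_I(\theta)=\sum_{t\in I}\log p(Y_t,\theta),\qquad L_I(\theta,\theta')=L_I(\theta)-L_I(\theta'),\qquad \tilde\theta_I=\arg\max_{\theta\in\Theta}L_I(\theta).$$

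As in Elagin (2008), the maximum is supposed to be attained, which is automatic for compact $\Theta$. That paper also takes the fitted mean $d'(\tilde\theta_I)$ to equal the sample mean. We do not need this, so the maximum may lie on the boundary of $\Theta$.

### 1.2. Parametric risk

The following bound is known (Polzehl and Spokoiny, 2006; Elagin, 2008, Theorem 3). We give a direct proof.

**Theorem 1 (Parametric risk).** *For all $\theta^*\in\Theta$ and $r>0$,*

$$\mathcal R_{r,\theta^*,I}:=\mathbf E_{\theta^*}L_I(\tilde\theta_I,\theta^*)^r\le \mathfrak r_r:=2r\Gamma(r).$$

**Proof.** Let $z>0$ and $S=\sum_{t\in I}Y_t$. The event $\{L_I(\tilde\theta_I,\theta^*)>z\}$ is the union over $\theta\in\Theta\setminus\{\theta^*\}$ of the events

$$\{L_I(\theta,\theta^*)>z\}=\big\{(\theta-\theta^*)S>z+N_I\,(d(\theta)-d(\theta^*))\big\}.$$

Each has probability at most $e^{-z}$ by Markov's inequality, since $\mathbf E_{\theta^*}e^{L_I(\theta,\theta^*)}=1$. For $\theta>\theta^*$ they have the form $\{S>s\}$. Their union is therefore the limit of an increasing sequence of them, and it also has probability at most $e^{-z}$. The same holds for $\theta<\theta^*$. Hence $\mathcal R_{r,\theta^*,I}\le\int_0^\infty rz^{r-1}\,2e^{-z}\,dz=\mathfrak r_r$. □

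## 2. Adaptive estimation methods

Fix a time $t^\diamond$, intervals $I_k=[t^\diamond-N_k,t^\diamond[$ with $N_1<\dots<N_K$, and critical values $\mathfrak z_1,\dots,\mathfrak z_K>0$. Write $L_k=L_{I_k}$ and $\tilde\theta_k=\tilde\theta_{I_k}$, and define the confidence sets

$$\mathcal E_k=\{\theta\in\Theta:\ L_k(\tilde\theta_k,\theta)\le\mathfrak z_k\}.$$

By a *radius* of $\mathcal E_k$ we mean a segment joining $\tilde\theta_k$ to a point of $\mathcal E_k$.

Each method produces estimates $\hat\theta_1=\tilde\theta_1,\hat\theta_2,\dots,\hat\theta_K$ and returns $\hat\theta=\hat\theta_K$. For LCP and LMS one has $\hat\theta_k=\tilde\theta_{\min(k,\hat k)}$, where $\hat k$ is the largest index such that $I_1,\dots,I_{\hat k}$ are all accepted. The interval $I_1$ is always accepted. We check that all three methods have the following property:

$$\text{if }\hat\theta_{k+1}\ne\hat\theta_k,\text{ then both points lie on one radius of }\mathcal E_k\text{ or of }\mathcal E_{k+1}. \tag{2}$$

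### 2.1. Local change point detection

A point $\tau$ splits $I_{k+1}$ into $I''=[\tau,t^\diamond[$ and $I'=I_{k+1}\setminus I''$. With $I_0=\emptyset$, the $k$-th test is passed if

$$T_{k,\tau}=\max_\theta L_{I''}(\theta)+\max_\theta L_{I'}(\theta)-L_{k+1}(\tilde\theta_{k+1})\le\mathfrak z_k\quad\text{for all }\tau\in I_k\setminus I_{k-1}.$$

In the *look-ahead* version (Elagin, 2008, Section 2.1), an interval $I_k$ with $1<k<K$ is accepted if tests $1,\dots,k$ are passed, and $I_K$ serves only for testing. We also allow the version that accepts $I_k$ after tests $1,\dots,k-1$, and so uses only observations in $I_k$. The first test matters below only when the oracle index equals $1$.

In both versions, $\hat\theta_{k+1}\ne\hat\theta_k$ implies that the step leads from $\tilde\theta_k$ to $\tilde\theta_{k+1}$ and that the $k$-th test is passed. Take $I''=I_k$ and bound the second maximum from below by $L_{I'}(\tilde\theta_{k+1})$. This gives $L_k(\tilde\theta_k,\tilde\theta_{k+1})\le T_{k,\tau}\le\mathfrak z_k$, so (2) holds.

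### 2.2. Local model selection

Here $I_k$ is accepted if $\tilde\theta_k\in\mathcal E_l$ for all $l<k$. A step from $\tilde\theta_k$ to $\tilde\theta_{k+1}$ thus requires $\tilde\theta_{k+1}\in\mathcal E_k$, and (2) holds.

### 2.3. Stagewise aggregation

Let $K_{\rm ag}$ be a kernel with values in $[0,1]$ that vanishes on $(1,\infty)$. The estimates are

$$\hat\theta_{k+1}=\gamma_{k+1}\tilde\theta_{k+1}+(1-\gamma_{k+1})\hat\theta_k,\qquad \gamma_{k+1}=K_{\rm ag}\big(L_{k+1}(\tilde\theta_{k+1},\hat\theta_k)/\mathfrak z_{k+1}\big).$$

After early stopping all further weights are zero. If the estimate moves, then $\gamma_{k+1}>0$ and therefore $\hat\theta_k\in\mathcal E_{k+1}$. Since $\hat\theta_{k+1}$ lies between $\hat\theta_k$ and $\tilde\theta_{k+1}$, property (2) follows. The same argument applies if the means are mixed instead of the canonical parameters, because $d'$ is increasing.

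## 3. Critical values

Fix $r>0$ and $0<\alpha\le1$. The critical values are calibrated in the parametric model.

**Condition 1 (Propagation).** *For $\theta^*\in\Theta$ and $k=1,\dots,K$,*

$$\mathbf E_{\theta^*}L_k(\tilde\theta_k,\hat\theta_k)^r\le\alpha\,\frac kK\,\mathcal R_{r,\theta^*,I_k}.$$

## 4. Properties of the adaptive estimates

Fix an index $k^\circ$ and let $J$ be the interval from which $\tilde\theta_{k^\circ}$ and $\hat\theta_{k^\circ}$ are computed. Thus $J=I_{k^\circ}$, except that $J=I_{\min(k^\circ+1,K)}$ for look-ahead LCP.

**Condition 2 (Small modelling bias).** *For some $\theta^\circ\in\Theta$ and $\Delta^\circ<\infty$,*

$$\mathbf E\sum_{t\in J}\mathcal K(\theta_t,\theta^\circ)\le\Delta^\circ .$$

**Condition 3 (Growth of the intervals).** *For some $\mathfrak u<1$, $N_k/N_{k+1}\le\mathfrak u$ for all $k<K$.*

**Condition 4 (Comparable variances).** *For some $\mathfrak a\ge1$, $d''(\theta)\le\mathfrak a^2d''(\theta')$ for all $\theta,\theta'\in\Theta$.*

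The *oracle index* is the largest $k^\circ$ satisfying Condition 2 with a given $\Delta^\circ$. The results hold for every index satisfying it. Put

$$A=L_{k^\circ}(\tilde\theta_{k^\circ},\hat\theta_{k^\circ}),\qquad B=L_{k^\circ}(\tilde\theta_{k^\circ},\theta^\circ),\qquad c_{\mathfrak u}=\frac1{1-\sqrt{\mathfrak u}},\qquad \bar{\mathfrak z}_k=\max_{l\ge k}\mathfrak z_l .$$

### 4.1. Propagation

**Theorem 2 (Propagation).** *Under Conditions 1 and 2, for all constants $x_0,x_1,x_2\ge0$,*

$$\mathbf E\log\big(1+x_0+x_1A^r+x_2B^r\big)\le\Delta^\circ+\log\big(1+x_0+(\alpha x_1+x_2)\,\mathfrak r_r\big). \tag{3}$$

**Proof.** The variable $G=1+x_0+x_1A^r+x_2B^r$ is a function of $(Y_t)_{t\in J}$. Let

$$Z=\prod_{t\in J}Z_t,\qquad Z_t=\frac{p(Y_t,\theta^\circ)}{p(Y_t,\theta_t)} .$$

Given $\mathcal F_{t-1}$, the factor $Z_t$ changes the density of $Y_t$ to $p(\cdot,\theta^\circ)$. Integrating out the observations from last to first therefore gives $\mathbf E(ZG)=\mathbf E_{\theta^\circ}G$.

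Next, $\log Z_t\le Z_t$ has an integrable positive part, and its conditional mean is $-\mathcal K(\theta_t,\theta^\circ)$. By Condition 2, $\log Z$ is integrable and $-\mathbf E\log Z\le\Delta^\circ$. Jensen's inequality yields

$$\mathbf E\log G=\mathbf E\log(ZG)-\mathbf E\log Z\le\log\mathbf E_{\theta^\circ}G+\Delta^\circ .$$

Finally, $\mathbf E_{\theta^\circ}B^r\le\mathfrak r_r$ and $\mathbf E_{\theta^\circ}A^r\le\alpha\mathfrak r_r$ by Theorem 1 and Condition 1. □

### 4.2. Stability

Define $\mu$ by $\mu=(\inf_\Theta d''/2)^{1/2}$. Condition 4 gives $\mu>0$ and $\mu^2\le d''/2\le\mathfrak a^2\mu^2$. By Taylor's formula, for $\theta,\theta'\in\Theta$,

$$\mathcal K(\theta,\theta')\le\mathfrak a^2\mu^2(\theta-\theta')^2, \tag{4}$$

$$L_k(\tilde\theta_k,\theta)\ge N_k\,\mu^2(\tilde\theta_k-\theta)^2 . \tag{5}$$

Indeed, (1) is a second-order remainder of $d$, which gives (4). For (5) use $L_k''=-N_kd''$ and $L_k'(\tilde\theta_k)(\theta-\tilde\theta_k)\le0$. The latter holds because $\tilde\theta_k$ maximises $L_k$ over an interval.

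**Theorem 3 (Stability).** *Under Conditions 3 and 4, each of the three methods satisfies, for all $k\le K$,*

$$\mu\sqrt{N_k}\,|\hat\theta-\hat\theta_k|\le c_{\mathfrak u}\sqrt{\bar{\mathfrak z}_k}.$$

**Proof.** By (5), a radius of $\mathcal E_l$ has length at most $\mu^{-1}\sqrt{\mathfrak z_l/N_l}$. So for $k\le j<K$, property (2) and Condition 3 give

$$\mu\sqrt{N_k}\,|\hat\theta_{j+1}-\hat\theta_j|\le\sqrt{\bar{\mathfrak z}_kN_k/N_j}\le\sqrt{\bar{\mathfrak z}_k}\;\mathfrak u^{(j-k)/2}.$$

Summing over $j$ proves the claim. □

### 4.3. Oracle result

**Theorem 4 (Oracle inequality).** *Assume Conditions 1–4.*

*(a) For LMS,*

$$\mathbf E\log\left(1+\frac{L_{k^\circ}(\tilde\theta_{k^\circ},\hat\theta)^r}{\mathfrak z_{k^\circ}^r}\right)\le\Delta^\circ+\log\left(2+\frac{\alpha\mathfrak r_r}{\mathfrak z_{k^\circ}^r}\right).$$

*(b) For all three methods,*

$$\mathbf E\log\left(1+\frac{L_{k^\circ}(\tilde\theta_{k^\circ},\hat\theta_{k^\circ})^r}{\mathfrak r_r}\right)\le\Delta^\circ+\log(1+\alpha),\qquad N_{k^\circ}\mathcal K(\hat\theta_{k^\circ},\hat\theta)\le\mathfrak a^2c_{\mathfrak u}^2\,\bar{\mathfrak z}_{k^\circ}.$$

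*(c) For all three methods and $r=1/2$,*

$$\mathbf E\log\left(1+\frac{\big(N_{k^\circ}\mathcal K(\hat\theta,\theta^\circ)\big)^{1/2}}{\mathfrak a\,\mathfrak r_{1/2}}\right)\le\Delta^\circ+\log\left(2+\alpha+\frac{c_{\mathfrak u}\sqrt{\bar{\mathfrak z}_{k^\circ}}}{\mathfrak r_{1/2}}\right).$$

**Proof.** (a) If $\hat k\le k^\circ$, then $\hat\theta=\hat\theta_{k^\circ}$. Otherwise $\hat\theta\in\mathcal E_{k^\circ}$. In both cases $L_{k^\circ}(\tilde\theta_{k^\circ},\hat\theta)^r\le\mathfrak z_{k^\circ}^r+A^r$. Apply (3) with $(x_0,x_1,x_2)=(1,\mathfrak z_{k^\circ}^{-r},0)$.

(b) The first bound is (3) with $(x_0,x_1,x_2)=(0,\mathfrak r_r^{-1},0)$. The second follows from (4) and Theorem 3.

(c) Pass from $\hat\theta$ to $\theta^\circ$ through $\hat\theta_{k^\circ}$ and $\tilde\theta_{k^\circ}$. By (4), Theorem 3 and (5),

$$\mathfrak a^{-1}\big(N_{k^\circ}\mathcal K(\hat\theta,\theta^\circ)\big)^{1/2}\le\mu\sqrt{N_{k^\circ}}\,|\hat\theta-\theta^\circ|\le c_{\mathfrak u}\sqrt{\bar{\mathfrak z}_{k^\circ}}+\sqrt A+\sqrt B . \tag{6}$$

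Apply (3) with $(x_0,x_1,x_2)=\mathfrak r_{1/2}^{-1}\,(c_{\mathfrak u}\sqrt{\bar{\mathfrak z}_{k^\circ}},1,1)$. □

Parts (a), (b) and (c) imply Theorems 9, 10 and 11 of Elagin (2008), respectively. Indeed, $\log(a+b)\le\log a+b$ for $a\ge1$ and $b\ge0$, so the three expectations are at most

$$\Delta^\circ+\frac{\alpha\mathfrak r_r}{\mathfrak z_{k^\circ}^r}+1,\qquad \Delta^\circ+\alpha,\qquad \log\left(1+\frac{c_{\mathfrak u}\sqrt{\bar{\mathfrak z}_{k^\circ}}}{\mathfrak r_{1/2}}\right)+\Delta^\circ+\alpha+1 .$$

These are the bounds stated there. Theorem 9 there also admits $r=0$, which is trivial because the left side is then at most $\log2$.

Part (a) and the first bound in (b) use neither Condition 3 nor Condition 4. Part (c) extends to every $r>0$. Raising (6) to the power $2r$ and applying (3) gives, with $C_r=\max(1,3^{2r-1})$,

$$\mathbf E\log\left(1+\frac{\big(N_{k^\circ}\mathcal K(\hat\theta,\theta^\circ)\big)^r}{C_r\,\mathfrak a^{2r}\,\mathfrak r_r}\right)\le\Delta^\circ+\log\left(2+\alpha+\frac{(c_{\mathfrak u}^2\bar{\mathfrak z}_{k^\circ})^r}{\mathfrak r_r}\right).$$

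## Conclusion

The oracle inequalities for the three methods have been derived from Taylor's formula and the inequalities of Markov and Jensen. Parts (b) and (c) of Theorem 4 apply to any sequential method that has property (2) and satisfies Conditions 1–4. The proof also covers maximum likelihood restricted to a compact interval. This is useful for the Poisson, Bernoulli, exponential and volatility models, where Condition 4 forces a restriction of the parameter set that sample means need not respect.

## Appendix

The following example is not used in the proofs. It shows that for look-ahead LCP one cannot take $J=I_{k^\circ}$ in Condition 2, as a literal reading of Theorems 10 and 11 of Elagin (2008) would allow.

Consider Gaussian observations with unit variance and $\Theta=\mathbb R$. Let

$$K=3,\qquad (N_1,N_2,N_3)=(1,4n,5n),\qquad r=\tfrac12,\qquad \alpha=1,\qquad \mathfrak z_k=4\log n .$$

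Conditions 3 and 4 hold with $\mathfrak u=4/5$ and $\mathfrak a=1$. Let $\xi$ be standard normal. Under any $\mathbf P_{\theta^*}$, each test statistic is distributed as $\xi^2/2$, and $L_k(\tilde\theta_k,\tilde\theta_l)$ with $l<k$ is distributed as $(N_k/N_l-1)\xi^2/2$. The parametric risk is $\mathcal R=\mathbf E|\xi|/\sqrt2$ on every interval.

There are $4n$ test statistics, so $I_2$ is rejected with probability at most $8n\cdot n^{-4}$. By the Cauchy–Schwarz inequality, this event contributes $O(1/n)$ to $\mathbf E_{\theta^*}L_k(\tilde\theta_k,\hat\theta_k)^{1/2}$ for $k=2,3$. On its complement $\hat\theta_2=\hat\theta_3=\tilde\theta_2$, which contributes $0$ for $k=2$ and at most $\mathcal R/2$ for $k=3$. Hence Condition 1 holds for large $n$, whether or not the first test is performed.

Now let $\theta_t=0$ on $I_2$ and $\theta_t=1$ on $I_3\setminus I_2$. With $k^\circ=2$ and $\theta^\circ=0$, the modelling bias on $I_{k^\circ}$ is zero. However, the statistic $T_{2,\tau}$ at the left edge of $I_2$ satisfies $T_{2,\tau}/n\to2/5$ in probability. So $\hat\theta=\hat\theta_2=\tilde\theta_1$ with probability tending to one.

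Both $A/n$ and $N_2\mathcal K(\hat\theta,0)/n$ then converge in distribution to $2\xi^2$. The expectations in Theorem 4(b) and (c) are therefore at least $(\tfrac12-o(1))\log n$. The bounds claimed with $\Delta^\circ=0$ would be $O(1)$ and $O(\log\log n)$, so both fail for large $n$.

If the bias is controlled only on $I_{k^\circ}$ with $k^\circ\ge2$, Theorem 4 still applies to look-ahead LCP with the index $k^\circ-1$.
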